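\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\AH}{\mathcal{A}_H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathcal{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}

\title{How far can a hidden objective steer Langevin training?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that Langevin training on a loss $J$ avoids a failure region, but
the loss actually optimized is $J+b$, where $b$ is bounded and its
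derivatives are uncontrolled. If $b$ has oscillation $\eps$ in units of the
temperature, equilibrium probabilities change by a factor of at most
$e^\eps$. We determine how much they can increase before equilibrium is
reached. For every convex loss, measurable set and training time, we prove
an inequality between the clean probability, the perturbed probability and
the maximum-principle ceiling. It involves no dimension, condition number
or spectral gap. Its leading term is exact for every $\eps$ and at every
level of rarity, and is governed by the single constant $\cosh(\eps/2)$.
For a start with density ratio $e^{O(d)}$, the effect is of fourth order: a
hidden objective can make a region of probability $e^{-c\eps^4d}$ almost
certain, and cannot do so for a much rarer one. The whole law is stable in
total variation, uniformly in time, when $\eps\ll d^{-1/4}(\log d)^{-1/2}$,
and can fail to be when $\eps\gg d^{-1/4}$. The same leading term holds for
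nonconvex losses with Hessian bounded below, up to times of order nearly
$d$. The proof smooths the perturbed run with the clean semigroup and
tracks the sum and the difference of its forward and backward control
costs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A safety bound for training is a statement about one specified loss. In the
Langevin model
\begin{equation}\label{eq:sde}
dQ_t=-\nabla J(Q_t)\,dt+\sigma\,dW_t ,
\end{equation}
it says that the law $\nu_t$ of $Q_t$ gives little mass to a failure region
$\AH\subseteq\R^d$. Oberman \cite{Obe26} proves bounds of this kind and
identifies their main obstacle, transient swelling: a set can be rare under
both the initial law $\nu_0$ and the Gibbs measure $\pi$, and still be
likely at some time in between. His safety interpretation relies on
\emph{consequence invariance}. The dynamics sees only $J$, so it cannot be
pursuing another goal.

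That argument needs the loss to be exactly $J$. Corrupted data, an
imperfect learned reward, or the roughness left out of a convex model all
replace $J$ by some $J+b$. We call $b$ the \emph{hidden objective}, and
write $\nu^b_t$ for the law of the run on $J+b$ from the same start. Our
question is how much larger than $\nu_t(\AH)$ the probability
$\nu_t^b(\AH)$ can be.

\subsection*{Bounded hidden objectives}
We assume only that $b$ is small in value, as measured by
\[
\eps:=\frac{2}{\sigma^2}\,\big(\sup b-\inf b\big).
\]
This is the class of perturbations through which \cite{Obe26} goes beyond
convexity. At equilibrium the answer is classical: Gibbs probabilities and
the spectral gap change by a factor of at most $e^\eps$ \cite{HS87}. Before
equilibrium the usual tools give nothing. The drift $\nabla b$ can be
arbitrarily large, the two path measures can be nearly singular, and $J+b$
can have any number of local minima.

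\subsection*{Induced swelling}
The equilibrium answer is false at finite times. Take $J(Q)=\|Q\|^2/2$ and
$\sigma^2=2$, and start two coordinates at the same height $\sqrt d$. They
descend together, so the half-space $\{Q_1-Q_2>r\}$ has probability at most
$e^{-r^2/4}$ throughout training. Now add fine ripples of oscillation
$\eps$ to the first coordinate. They slow it by a relative amount of order
$\eps^2$, and it falls behind by about $\eps^2\sqrt d$. A region whose
probability was $e^{-c\eps^4d}$ at all times becomes almost certain at time
one, although its equilibrium mass has hardly changed.

\subsection*{What this paper proves}
We show that slowing by ripples is, to leading order, the worst a hidden
objective can do. Let $M:=\|\nu_0/\pi\|_\infty$ and
\begin{equation}\label{eq:constants}
K:=\cosh(\eps/2),\qquad c_\pm:=\tfrac12\big(K\pm K^{-1}\big).
\end{equation}
Then $c_+^2-c_-^2=1$, and $c_-\sim\eps^2/8$ as $\eps\to0$.

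\begin{enumerate}
\item A \textbf{comparison bound} (Theorem~\ref{thm:main}). For every
convex $J$, every measurable $\AH$ and every $t$,
\[
\sqrt{\log\frac1{\nu_t(\AH)}}\;\le\;
c_+\sqrt{\log\frac1{\nu^b_t(\AH)}}
+c_-\sqrt{\log\frac{e^\eps M\pi(\AH)}{\nu^b_t(\AH)}}
+\text{lower-order terms}.
\]
The remainder is explicit and does not depend on $d$, $t$ or $J$. For
nonconvex $J$ only the remainder changes.
\item \textbf{Sharpness} (Proposition~\ref{prop:sharp}). Equality holds
asymptotically for quadratic losses, for every $\eps>0$ and every ratio of
the two logarithms on the right.
\item \textbf{Transfer of safety} (Section~\ref{sec:transfer}). If
$\log M\le Bd$, a clean bound $e^{-Id}$ with $I>c_-^2B$ remains
exponentially small under every hidden objective of size $\eps$, with no
burn-in. The critical size for changing the law in total variation is
$d^{-1/4}$, up to a factor $\sqrt{\log d}$.
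\end{enumerate}

\subsection{Notation}
For a vector field $U$ and a measure $\mu$, put
$\|U\|_\mu^2=\int|U|^2d\mu$. We write $\KL$ for relative entropy and
$\Ent(\mu)=\KL(\mu\,\|\,\pi)$. Throughout, $0<\eps\le\eps_0$ for an
arbitrary fixed $\eps_0$. The letter $C$ denotes a constant that depends
only on $\eps_0$ and may change from line to line.

\section{Related work and positioning}\label{sec:related}

\subsection*{The object controlled}
The bounds of \cite{Obe26} compare $\nu_t(\AH)$ with $\pi(\AH)$. They
extend to $J+b$, but require a burn-in or pay the full factor $M$.
Harel et al.\ \cite{HWVSS25} bound the divergence of $\nu_t$ from the
initialization, uniformly in time. We compare two runs with each other
while both are far from equilibrium.

Such comparisons usually measure the difference of the drifts
\cite{BRS16,CYS21,Bir26}, which is uncontrolled here. Drift errors that are
small only in $L^p(\pi)$ do not suffice in high dimension \cite{CCSW26}.
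Aronson's estimates \cite{Aro67} allow rough coefficients, but have
dimension-dependent constants and do not give the sharp exponent. Hermon
and Peres \cite{HP18} show that changing the edge weights of a graph by
factors $1+o(1)$ can change the order of its mixing time. The response
uncertainty relations of \cite{PAE24,KCPL24} bound the linear response of a
steady-state jump process to barrier changes of size $\eps$, in standard
deviations, by $\eps$ times the square root of the entropy production. Our
coefficient $c_-$ is of order $\eps^2$. This cancellation of the first
order needs a lower bound on the curvature (Remark~\ref{rem:curvature}).

\subsection*{Homogenization input}
The slowing of a diffusion by a periodic potential goes back to Lifson and
Jackson \cite{LJ62}; see \cite{PS07} for the Langevin setting and
\cite{DS12} for large deviations. The number $K^2$ is the largest ratio of
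the arithmetic to the harmonic mean of a weight whose logarithm has
oscillation $\eps$. It is familiar from the Voigt--Reuss bounds
\cite{JKO94}. Those results concern limits of separated scales in a fixed
dimension. The new point is that the same constant controls a single,
arbitrary $b$ and an arbitrary set, with a dimension-free remainder.

\subsection*{Structure of the bound}
A run conditioned to end in $\AH$ is a Schr\"odinger bridge. It has a
forward and a backward control cost, whose difference is a change of
entropy \cite{Leo14,CGP16}. We apply the clean semigroup to its marginals
for a short time that nearly vanishes at both ends, a regularization taken
from \cite{BM20,MTV23}. Three facts then give the theorem. The sum of the
square roots of the two costs grows by a factor of at most $K$. The
difference of the costs is almost unchanged; this plays the role of the
div--curl lemma of homogenization \cite{JKO94}. Finally, the entropy
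dissipation identity shows that $b$ is nearly invisible at most smoothing
scales, which replaces scale separation.

\subsection*{Scope and limitations}
The theorem transfers a bound on $\nu_t(\AH)$ and does not produce one. It
is one-sided: it limits how much a hidden objective can raise a
probability. It needs $M<\infty$, which excludes point-mass starts. It
concerns continuous time, and an algorithm with a fixed step need not
follow \eqref{eq:sde} on a very rough loss. We do not claim that the
remainder is optimal, and a factor $\sqrt{\log d}$ is left open in the
total variation threshold.

\section{Setup}\label{sec:setup}

\subsection*{The two runs}
Let $J,b\in C^2(\R^d)$, with $b$ bounded and $e^{-2J/\sigma^2}$ integrable.
Assume
\[
\nabla^2J\succeq-\Lambda I\qquad\text{for some }\Lambda\ge0 ,
\]
so that $\Lambda=0$ is the convex case. Both diffusions are non-explosive.
They are reversible for $\pi\propto e^{-2J/\sigma^2}$ and
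$\pi^b\propto e^{-2(J+b)/\sigma^2}$, and both start from $\nu_0\le M\pi$.
The maximum-principle ceiling of \cite{Obe26}, applied to $J+b$, gives
$\nu_t^b(\AH)\le e^\eps M\pi(\AH)$.

\subsection*{The size of $M$}
Suppose that $mI\preceq\nabla^2J\preceq LI$, with minimizer $Q_\star$, and
let $\nu_0=N(q_0,\frac{\sigma^2}{4L}I)$. Comparing $J$ with its two
quadratic envelopes gives
\[
\log M\le\frac d2\log\frac{2L}m+\frac{2L}{\sigma^2}\|q_0-Q_\star\|^2 .
\]
So $\log M=O(d)$ when $L/m$ is bounded and $q_0$ is within a bounded
multiple of the equilibrium radius $\sigma\sqrt{d/m}$ of the minimizer.

\subsection*{Reduction to a smooth model}
All computations are done on a flat torus. A \emph{smooth model} with
parameters $\eps$ and $\Gamma\ge1$ consists of smooth functions $V,w,f,g$
on a torus such that, with $\pi\propto e^{-V}$,
\[
\nabla^2V\succeq-\Gamma I,\qquad e^{-\eps/2}\le w\le e^{\eps/2},\qquad
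f>0,\quad \int f\,d\pi=1,\qquad 0<g\le1 .
\]
Let $P_r$ be the semigroup of $\mathcal L=\Delta-\nabla V\cdot\nabla$, and
$P_r^b$ that of $\mathcal L^b=\mathcal L+\nabla\log w\cdot\nabla$. They are
symmetric for $\pi$ and $w\pi$ respectively. Put
\[
p=\int fP_1g\,d\pi,\qquad p_b=\int fP^b_1g\,d\pi,\qquad
R=\max f\cdot\int g\,d\pi .
\]

\begin{lemma}[approximation]\label{lem:approx}
Fix $t>0$ and a measurable $\AH$. There is a sequence of smooth models with
parameters $\eps$ and $\Gamma=1+\Lambda t$ along which $p\to\nu_t(\AH)$,
$p_b\to\nu_t^b(\AH)$ and $\limsup R\le M\pi(\AH)$.
\end{lemma}

\begin{proof}
Measure time in units of $t$ and space in units of $\sigma\sqrt{t/2}$, and
add a constant to $b$. The generators become $\mathcal L$ and
$\mathcal L^b$ on $\R^d$, where $V=2J/\sigma^2$ satisfies
$\nabla^2V\succeq-\Lambda tI$ and $w=e^{-2b/\sigma^2}$ lies in the required
range. The numbers $p,p_b$ are continuous under bounded $L^1(\pi)$
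convergence of $f$ and $g$. We may therefore replace $\nu_0/\pi$ and
$\mathbf 1_{\AH}$ by smooth compactly supported functions with
$0\le f\le M+o(1)$ and $0\le g\le1$.

Let $B_\rho$ be a large centered ball. Choose a nondecreasing, eventually
constant $C^2$ function $\Phi$ with $\Phi''\ge-1$,
$\Phi(\rho)<\min_{B_{\rho+2}}V$ and $\Phi(\rho+1)>\max_{B_{\rho+2}}V$.
Replace $V(q)$ by $\max\{V(q),\Phi(|q|)\}$ on $B_{\rho+2}$ and by
$\Phi(|q|)$ outside. The new potential equals $V$ on $B_\rho$, is constant
near infinity, and has distributional Hessian at least $-\Gamma I$.
Multiply $\log w$ by a cutoff equal to one on $B_\rho$. Mollify the
potential and $\log w$, and regard them as functions on a large torus,
keeping the initial law fixed.

By non-explosion, each run leaves $B_{\rho-1}$ before time one with
probability tending to zero as $\rho\to\infty$. Inside that ball the
mollified drifts converge uniformly. Hence $p$ and $p_b$ change arbitrarily
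little. The same holds for $R=\max(\nu_0e^V)\int ge^{-V}dq$, where $\nu_0$
denotes the Lebesgue density, since this involves $V$ only on the supports
of $f$ and $g$. Finally add small constants to $f$ and $g$ and renormalize.
\end{proof}

\subsection*{Two standard facts}
In a smooth model, let $\xi_r$ be the $\mathcal L$-diffusion started at
$q$. Its Jacobian $D_r=\partial\xi_r/\partial q$ solves
$\dot D_r=-\nabla^2V(\xi_r)D_r$, so $\|D_r\|\le e^{\Gamma r}$. The formula
$\vec P_rU(q)=\E_q[D_r^{\mathsf T}U(\xi_r)]$ defines the semigroup on
vector fields with generator $\mathcal L-\nabla^2V$. Thus
\begin{equation}\label{eq:commute}
\vec P_r\text{ is symmetric in }L^2(\pi),\qquad
\nabla P_r\psi=\vec P_r\nabla\psi .
\end{equation}
For $\psi>0$, the reverse local log-Sobolev inequality
\cite[Theorem~5.5.2]{BGL14} gives
\begin{equation}\label{eq:lip}
|\nabla\log P_1\psi|^2\le\frac{2\Gamma}{1-e^{-2\Gamma}}
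\left(\frac{P_1(\psi\log\psi)}{P_1\psi}-\log P_1\psi\right)
\le3\Gamma\log\frac{\max\psi}{\min\psi}.
\end{equation}

\section{Static smoothing bound: what a bounded weight can hide}
\label{sec:static}

Let $\mu=w\phi\,\pi$ be a probability measure in a smooth model, with
$\phi$ smooth and positive. The perturbed dynamics measures its slope by
$\nabla\log\phi$. The clean dynamics uses $\nabla\log(w\phi)$, which can be
arbitrarily larger. The following lemma shows that the two nearly agree
once $\mu$ is replaced by $\mu P_r=P_r(w\phi)\,\pi$.

\begin{lemma}[smoothing]\label{lem:smooth}
For $r\ge0$ there are linear maps $\Pi_r,\Sigma_r$ on vector fields, and a
vector field $e_r$, such that for all smooth $\psi$ and $U$:
\begin{enumerate}
\item[(a)] $\displaystyle\int\nabla P_r\psi\cdot U\,d\mu
=\int\nabla\psi\cdot\Pi_rU\,d(\mu P_r)$;
\item[(b)] $\nabla\log P_r(w\phi)=(\Pi_r+\Sigma_r)\nabla\log\phi+e_r$;
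\item[(c)] $\displaystyle\|\Pi_rU\|_{\mu P_r}^2
+\frac{\|\Sigma_rU\|_{\mu P_r}^2}{K^2-1}\le e^{2\Gamma r}\|U\|_\mu^2$;
\item[(d)] $\displaystyle\int_0^\infty\|e_r\|^2_{\mu P_r}\,dr\le\eps^2/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\E_q$ be the expectation $\E_q$ reweighted by
$(w\phi)(\xi_r)/P_r(w\phi)(q)$. Put $\tilde w=P_r(w\phi)/P_r\phi$ and
$\chi=\tilde w(q)/w(\xi_r)$, and define
\[
\Pi_rU=\tilde\E_q\big[D_r^{\mathsf T}U(\xi_r)\big],\qquad
\Sigma_rU=\tilde\E_q\big[(\chi-1)D_r^{\mathsf T}U(\xi_r)\big],\qquad
e_r=\nabla\log\tilde w .
\]
Then $\Pi_rU=\vec P_r(w\phi U)/P_r(w\phi)$ and
$(\Pi_r+\Sigma_r)U=\vec P_r(\phi U)/P_r\phi$. Parts (a) and (b) follow from
\eqref{eq:commute}.

For (c), note that $w+w^{-1}\le2K$. By the arithmetic--geometric mean
inequality,
\[
\tilde\E_q\chi=1,\qquad
\tilde\E_q\chi^2=\frac{P_r(w\phi)\,P_r(\phi/w)}{(P_r\phi)^2}\le K^2 ;
\]
this is Kantorovich's inequality. So $\Sigma_rU$ is a covariance, and
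Cauchy--Schwarz gives
\[
|\Sigma_rU|^2\le(K^2-1)\Big(e^{2\Gamma r}\,\tilde\E_q|U(\xi_r)|^2
-|\Pi_rU|^2\Big).
\]
Integrate against $\mu P_r$, using
$\int\tilde\E_q|U(\xi_r)|^2\,d(\mu P_r)=\int P_r(w\phi|U|^2)\,d\pi
=\|U\|_\mu^2$.

For (d), let $\bar\mu$ be the probability measure proportional to
$\phi\pi$. Then $e_r$ is the gradient of the logarithm of
$d(\mu P_r)/d(\bar\mu P_r)$. Both measures solve the same Fokker--Planck
equation, so integration by parts gives the dissipation identity
\[
\frac d{dr}\KL(\mu P_r\,\|\,\bar\mu P_r)=-\|e_r\|_{\mu P_r}^2 .
\]
The integral in (d) is therefore at most
$\KL(\mu\,\|\,\bar\mu)=\int\log w\,d\mu+\log\int w^{-1}d\mu$. This is at
most $\eps^2/8$ by Hoeffding's lemma.
\end{proof}

By Cauchy--Schwarz in the plane, part (c) implies
\begin{equation}\label{eq:K}
\|\Pi_rU\|+\|\Sigma_rU\|\le Ke^{\Gamma r}\|U\| .
\end{equation}
The same deduction applies after (c) has been integrated over a family of
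measures, with $r$ on the right replaced by its largest value.

\section{Dynamic mass control under a hidden objective}\label{sec:dynamic}

\subsection{The conditioned run}
In a smooth model, reweight the perturbed run by the value of $g$ at its
endpoint. Its law at time $s\in[0,1]$ is $\mu_s=w\phi_s\pi$, where
\[
\phi_s=\frac{u_sh_s}{p_b},\qquad u_s=P_s^b(f/w),\qquad h_s=P^b_{1-s}g .
\]
Define the forward and backward controls $x_s=\nabla\log h_s$ and
$y_s=\nabla\log u_s$. Their norms are always taken in $L^2(\mu_s)$. Since
$\partial_su_s=\mathcal L^bu_s$ and $\partial_sh_s=-\mathcal L^bh_s$,
integration by parts against $w\pi$ gives
\begin{gather}
\frac d{ds}\int\psi\,d\mu_s=\int\nabla\psi\cdot(x_s-y_s)\,d\mu_s,\qquad
\nabla\log\phi_s=x_s+y_s,\label{eq:velocity}\\
\frac d{ds}\int\log h_s\,d\mu_s=\|x_s\|^2,\qquad
\frac d{ds}\int\log u_s\,d\mu_s=-\|y_s\|^2.\label{eq:costs}
\end{gather}
We express the first identity by saying that $\mu_s$ has \emph{velocity}
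$x_s-y_s$.

Put $X_*^2=\log(1/p_b)$ and $Y_*^2=\log(e^\eps R/p_b)$. Since
$\mu_0=h_0f\pi/p_b$, integrating \eqref{eq:costs} gives
\begin{equation}\label{eq:forward}
\KL(\mu_0\,\|\,f\pi)+\int_0^1\|x_s\|^2ds+\int\log\frac1g\,d\mu_1=X_*^2 ,
\end{equation}
in which all three terms are nonnegative. Also $u_0\le e^{\eps/2}\max f$,
and Jensen's inequality gives
$-\int\log u_1\,d\mu_1\le\log(\int gw\,d\pi/p_b)$. Hence
\begin{equation}\label{eq:backward}
\int_0^1\|y_s\|^2ds\le Y_*^2 .
\end{equation}
Finally, $\Ent(\mu_s)$ differs from $\int\log\phi_s\,d\mu_s$ by at most
$\eps/2$. So for $s<s'$,
\begin{equation}\label{eq:entropy}
\Ent(\mu_{s'})-\Ent(\mu_s)\le
\int_s^{s'}\big(\|x_r\|^2-\|y_r\|^2\big)\,dr+\eps .
\end{equation}

\subsection{The comparison bound}

\begin{theorem}[mass control under a hidden objective]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $t>0$ and let $\AH$ be
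measurable with $\pi(\AH)>0$. Put
\[
X_*=\sqrt{\log\frac1{\nu^b_t(\AH)}},\qquad
Y_*=\sqrt{\log\frac{e^\eps M\pi(\AH)}{\nu^b_t(\AH)}},\qquad
N=2+X_*^2+Y_*^2 ,
\]
and let $\Gamma=1+\Lambda t$ and
$\omega=\Gamma\eps^2\log(2+\Gamma N/\eps)$. Then
\begin{equation}\label{eq:main}
\sqrt{\log\frac1{\nu_t(\AH)}}\;\le\;c_+X_*+c_-Y_*
+C\Big((\omega\sqrt N)^{1/3}+\sqrt{\omega+\eps}\Big).
\end{equation}
\end{theorem}

For fixed $\eps$ and large $N$ the leading terms have order $\sqrt N$. If
$J$ is convex then $\Gamma=1$, and the remainder is
$O(N^{1/6}\log^{1/3}N)$ at all times.

\begin{proof}
The right side of \eqref{eq:main} is continuous in $\nu_t^b(\AH)$, and is
continuous and nondecreasing in $M\pi(\AH)$. By Lemma~\ref{lem:approx} it
suffices to prove the inequality in a smooth model, for $p$, $p_b$ and $R$.
Set
\[
\ell=\log\frac1p,\qquad \Omega=2+\frac{\Gamma(N+\ell)}\eps,\qquad
\bar\omega=\Gamma\eps^2\log\Omega,\qquad
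E=(\bar\omega\sqrt N)^{1/3}+\sqrt{\bar\omega+\eps}.
\]
We first obtain the remainder $CE$, and remove $\ell$ from it at the end.
The two small parameters of the proof are
\[
\tau=\Omega^{-4},\qquad
\theta=\frac1{2\Gamma}\min\big\{1,(\bar\omega/N)^{1/3}\big\}.
\]
Since $1/\Omega\le\eps$ and $N\le C\Omega$, they satisfy
\begin{equation}\label{eq:small}
\tau\le\tfrac1{16},\qquad N\tau\le C\eps,\qquad
\Gamma\theta\le\tfrac12,\qquad \Gamma\theta\sqrt N\le E,\qquad
\frac{\eps^2\log(1/\tau)}\theta\le CE^2 .
\end{equation}

\emph{Step 1 (the smoothed curve).}
By \eqref{eq:forward} and \eqref{eq:backward},
$\int_0^1\|x_s+y_s\|^2ds\le2N$. Choose $s_0\in[0,\tau]$ and
$s_1\in[1-\tau,1]$ with
\begin{equation}\label{eq:good}
\|x_{s_i}+y_{s_i}\|^2\le2N/\tau,\qquad i=0,1 .
\end{equation}
On $[s_0,s_1]$ let $\zeta(s)=\tau^2+\min\{s-s_0,s_1-s\}\le1$. Write
$e_{s,r}$ for the field that Lemma~\ref{lem:smooth} attaches to $\mu_s$.
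Part (d) and a change of variables give
\[
\frac1\theta\int_0^\theta\!\!\int_{s_0}^{s_1}
\|e_{s,\vartheta\zeta(s)}\|^2\,ds\,d\vartheta
\le\frac{\eps^2}{8\theta}\int_{s_0}^{s_1}\frac{ds}{\zeta(s)}
\le\frac{\eps^2\log(1/\tau)}{2\theta}\le CE^2 .
\]
Fix $\vartheta\in(0,\theta)$ for which the inner integral is at most
$CE^2$, and define
\[
\eta(s)=\vartheta\zeta(s),\qquad
\hat\mu_s=\mu_sP_{\eta(s)}=\hat\rho_s\,\pi .
\]
Then $\eta\le\theta$, $|\eta'|\le\theta$, and
$\eta(s_0)=\eta(s_1)\le\tau^2$.

Let $\Pi,\Sigma,e$ denote the objects of Lemma~\ref{lem:smooth} for $\mu_s$
and $r=\eta(s)$. Define
\[
\hat x_s=\Pi x_s+\tfrac12(\Sigma x_s+\Sigma y_s+e),\qquad
\hat y_s=\Pi y_s+\tfrac12(\Sigma x_s+\Sigma y_s+e).
\]
Part (b) gives $\nabla\log\hat\rho_s=\hat x_s+\hat y_s$. Differentiate
$\int\psi\,d\hat\mu_s=\int P_{\eta(s)}\psi\,d\mu_s$ and use
\eqref{eq:velocity} and part (a). This shows that $\hat\mu_s$ has velocity
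\begin{equation}\label{eq:hatv}
\hat v_s=\hat x_s-\hat y_s-\eta'(s)\,(\hat x_s+\hat y_s).
\end{equation}
Let $X,Y$ be the norms of $x,y$ in $L^2(d\mu_s\,ds)$ over $[s_0,s_1]$. Let
$\hat X,\hat Y$ be the norms of $\hat x,\hat y$ in $L^2(d\hat\mu_s\,ds)$
over the same interval. Note that $X\le X_*$ and $Y\le Y_*$.

\emph{Step 2 (the two ends).}
The curve $r\mapsto\mu_{s_i}P_r$ has velocity
$-\nabla\log P_r(w\phi_{s_i})$. By parts (b) and (d), \eqref{eq:K} and
\eqref{eq:good},
\begin{equation}\label{eq:ends-entropy}
0\le\Ent(\mu_{s_i})-\Ent(\hat\mu_{s_i})
=\int_0^{\eta(s_i)}\|\nabla\log P_r(w\phi_{s_i})\|^2_{\mu_{s_i}P_r}\,dr
\le CN\tau+\frac{\eps^2}4\le C\eps .
\end{equation}
Along any curve, the integral of $\psi$ changes by at most $\Lip\psi$ times
the time integral of the norm of the velocity. Apply this from $\mu_i$ to
$\mu_{s_i}$, and then from $\mu_{s_i}$ to $\hat\mu_{s_i}$. The two stretches
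last at most $\tau$ and $\tau^2$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:ends-lip}
\Big|\int\psi\,d\hat\mu_{s_i}-\int\psi\,d\mu_i\Big|
\le C\sqrt{N\tau}\,\Lip\psi,\qquad i=0,1 .
\end{equation}

\emph{Step 3 (the sum of the costs).}
Taking all norms over space and time, \eqref{eq:K} yields
\[
\hat X+\hat Y\le\|\Pi x\|+\|\Sigma x\|+\|\Pi y\|+\|\Sigma y\|+\|e\|
\le Ke^{\Gamma\theta}(X+Y)+CE .
\]
By \eqref{eq:small}, there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:sum}
\hat X+\hat Y\le S:=K(X+Y)+C_1E .
\end{equation}
We record that $S\ge\sqrt\eps$ and $(\theta+\tau)S\le CE$.

\emph{Step 4 (the difference of the costs).}
By \eqref{eq:hatv},
\[
\frac d{ds}\Ent(\hat\mu_s)=\int(\hat x_s+\hat y_s)\cdot\hat v_s\,d\hat\mu_s
=\|\hat x_s\|^2-\|\hat y_s\|^2-\eta'(s)\|\hat x_s+\hat y_s\|^2 .
\]
Integrate, and use \eqref{eq:ends-entropy} and then \eqref{eq:entropy}:
\begin{equation}\label{eq:difference}
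\hat X^2-\hat Y^2\le\Ent(\hat\mu_{s_1})-\Ent(\hat\mu_{s_0})+\theta S^2
\le X^2-Y^2+\theta S^2+C\eps .
\end{equation}

\emph{Step 5 (the forward cost).}
By \eqref{eq:sum} we have $0\le\hat Y\le S-\hat X$. The left side of
\eqref{eq:difference} is therefore at least $2S\hat X-S^2$, and
\[
2\hat X\le S+\frac{X^2-Y^2}S+\theta S+\frac{C\eps}S .
\]
The last two terms are at most $CE$. Since $|X-Y|\le S$,
\[
\frac{X^2-Y^2}S=\frac{X-Y}K\Big(1-\frac{C_1E}S\Big)
\le\frac{X-Y}K+C_1E .
\]
With the definition \eqref{eq:constants} of $c_\pm$, this gives
\begin{equation}\label{eq:boost}
\hat X\le c_+X+c_-Y+CE .
\end{equation}

\emph{Step 6 (following the curve with the clean dynamics).}
Define a clock for the clean run by
\[
\kappa(s)=\frac{s-s_0}{s_1-s_0}+\eta(s)-\eta(s_0).
\]
It satisfies $\kappa(s_0)=0$, $\kappa(s_1)=1$, $\kappa'\ge1-\theta$ and
$1\le\kappa'-\eta'\le1+4\tau$. For smooth $F>0$, put
$Z_s=\nabla\log(\hat\rho_s/P_{\kappa(s)}F)$. Integration by parts gives
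\begin{align*}
\frac d{ds}\int\log\frac{\hat\rho_s}{P_{\kappa(s)}F}\,d\hat\mu_s
&=\int Z_s\cdot\big(\hat v_s+\kappa'\,\nabla\log P_{\kappa(s)}F\big)
\,d\hat\mu_s\\
&=\int Z_s\cdot\big(\hat x_s-\hat y_s+(\kappa'-\eta')(\hat x_s+\hat y_s)
-\kappa'Z_s\big)\,d\hat\mu_s\\
&\le\frac1{4\kappa'}
\big\|2\hat x_s+(\kappa'-\eta'-1)(\hat x_s+\hat y_s)\big\|^2 .
\end{align*}
The integral of the last line over $[s_0,s_1]$ is at most $G^2$, where, by
\eqref{eq:boost},
\begin{equation}\label{eq:G}
G:=\frac{\hat X+2\tau S}{\sqrt{1-\theta}}\le c_+X+c_-Y+CE .
\end{equation}
Now choose
\[
\bar h=P_1(g+\eps p),\qquad F=\frac{\hat\rho_{s_0}}{\bar h},\qquad
\bar u=P_1\Big(F+\frac\eps{\int g\,d\pi}\Big).
\]
Since $\hat\rho_{s_0}/F=\bar h$ and $P_1F\le\bar u$, the integrated
inequality implies
\begin{equation}\label{eq:follow}
\Ent(\hat\mu_{s_1})\le\int\log\bar h\,d\hat\mu_{s_0}
+\int\log\bar u\,d\hat\mu_{s_1}+G^2 .
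\end{equation}

\emph{Step 7 (from cost to set mass).}
The maximum principle gives
$\hat\rho_{s_0}\le\max(w\phi_{s_0})\le e^\eps\max f/p_b$, and
$\bar h\ge\eps p$. So the two functions to which $P_1$ is applied in
$\bar h$ and $\bar u$ have ratios of maximum to minimum at most
\[
1+\frac1{\eps p}\qquad\text{and}\qquad 1+\frac{e^\eps R}{\eps^2p\,p_b}.
\]
By \eqref{eq:lip}, both $\log\bar h$ and $\log\bar u$ have Lipschitz
constant at most $C\sqrt\Omega$. By \eqref{eq:ends-lip}, replacing
$\hat\mu_{s_i}$ with $\mu_i$ on the right of \eqref{eq:follow} costs at
most $C\sqrt{\Omega N\tau}\le C/\Omega\le C\eps$.

Next use the inequality
$\int\log\psi\,d\mu\le\Ent(\mu)+\log\int\psi\,d\pi$, once with
$\psi=f\bar h$ and once with $\psi=g\bar u$. We have
$\int f\bar h\,d\pi=(1+\eps)p$ and
$\int g\bar u\,d\pi=\int FP_1g\,d\pi+\eps\le1+\eps$. Therefore
\[
\int\log\bar h\,d\mu_0\le\KL(\mu_0\,\|\,f\pi)-\ell+\eps,\qquad
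\int\log\bar u\,d\mu_1\le\Ent(\mu_1)+\int\log\frac1g\,d\mu_1+\eps .
\]
By \eqref{eq:entropy} and \eqref{eq:ends-entropy},
$\Ent(\mu_1)-\Ent(\hat\mu_{s_1})\le\int_{s_1}^1\|x_s\|^2ds+C\eps$.
Substituting all of this in \eqref{eq:follow} and using
\eqref{eq:forward},
\[
\ell\le\KL(\mu_0\,\|\,f\pi)+\int_{s_1}^1\|x_s\|^2ds
+\int\log\frac1g\,d\mu_1+G^2+C\eps
\le X_*^2-X^2+G^2+C\eps .
\]
Apply \eqref{eq:G} and the triangle inequality in the plane. Since
$c_+\ge1$,
\begin{equation}\label{eq:almost}
\sqrt\ell\le\sqrt{X_*^2-X^2+c_+^2X^2}+c_-Y+CE\le c_+X_*+c_-Y_*+CE .
\end{equation}

It remains to remove $\ell$ from $E$. As
$E\le C(\sqrt N+\sqrt{\bar\omega})$, the bound \eqref{eq:almost} gives
$\ell\le C(N+\Gamma\log\Omega)$. With $\Omega_0=2+\Gamma N/\eps$ it follows
that $\Omega\le C\Omega_0^2\log\Omega\le C\Omega_0^2\sqrt\Omega$. Hence
$\Omega\le C\Omega_0^4$ and $\bar\omega\le C\omega$, which proves
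\eqref{eq:main}.
\end{proof}

\subsection{Transfer of safety bounds}\label{sec:transfer}

\begin{corollary}[safety exponents]\label{cor:exponent}
Fix $\eps,I,B>0$. Consider a sequence of problems with $d\to\infty$ and
$\log M\le Bd$, and horizons $T$ with $\Lambda T=o(d/\log d)$. For convex
losses $T=\infty$ is allowed. If $\sup_{t\le T}\nu_t(\AH)\le e^{-Id}$, then
\[
\sup_{t\le T}\nu_t^b(\AH)\le e^{-(I_\eps-o(1))d},\qquad
I_\eps:=\big(c_+\sqrt I-c_-\sqrt{I+B}\big)_+^2 .
\]
The exponent $I_\eps$ is positive exactly when $I>c_-^2B$. For small $\eps$
this threshold is asymptotic to $\eps^4B/64$.
\end{corollary}

\begin{proof}
Write $I=B\sinh^2z$ and $\nu_t^b(\AH)=e^{-I'd}$ with $I'=B\sinh^2z'$, where
$z,z'\ge0$. Since $c_+=\cosh\log K$ and $c_-=\sinh\log K$, we have
$I_\eps=B\sinh^2((z-\log K)_+)\le I$. So we may assume $I'\le I$. Then
$N=O(d)$ and $\omega=o(d)$, uniformly in $t\le T$. Dividing
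\eqref{eq:main} by $\sqrt{Bd}$ gives
\[
\sinh z\le c_+\sinh z'+c_-\cosh z'+o(1)=\sinh(z'+\log K)+o(1).
\]
Hence $z'\ge z-\log K-o(1)$.
\end{proof}

For a Lipschitz alarm function, the same exponent controls the event that
the perturbed run ever enters the region by a given margin.

\begin{corollary}[ever entering the failure region]\label{cor:path}
In Corollary~\ref{cor:exponent}, let $\AH=\{a_H>\alpha\}$ with $a_H$
$1$-Lipschitz. Let $r>0$ satisfy $\log(1+\sigma^2T/r^2)=o(d)$. Then the
perturbed run $Q^b$ obeys
\[
\mathbb P\Big(\sup_{t\le T}a_H(Q_t^b)>\alpha+r\Big)
\le e^{-(I_\eps-o(1))d}.
\]
\end{corollary}

\begin{proof}
First start the run from $\pi^b$ and take $a_H$ smooth. On an interval
$[0,\Delta]$, the forward--backward decomposition of \cite{LZ88} reads
\[
2\big(a_H(Q^b_s)-a_H(Q^b_0)\big)=Z_s-(\bar Z_\Delta-\bar Z_{\Delta-s}),
\]
where $Z$ and $\bar Z$ are continuous martingales that start at zero and
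have quadratic variation at most $\sigma^2\Delta$. So $a_H(Q^b)$ moves by
more than $r$ during the interval with probability at most
$4e^{-2r^2/(9\sigma^2\Delta)}$. Mollification extends this to Lipschitz
$a_H$. Now use $\nu_0\le e^\eps M\pi^b$, and cut $[0,T]$ into
$n=\lceil5(B+I)d\sigma^2T/r^2\rceil=e^{o(d)}$ equal intervals. The
probability in question is at most
$n\big(\sup_{t\le T}\nu_t^b(\AH)+4e^{\eps-Id}\big)$.
\end{proof}

\begin{corollary}[total variation]\label{cor:tv}
Let $J$ be convex, $\eps\le1$ and $H=2+\log M$. With an absolute constant
$C$,
\[
\sup_{t\ge0}\|\nu_t^b-\nu_t\|_{\rm TV}\le
C\Big(\eps^2\sqrt H\,\log(2+H/\eps)\Big)^{1/3}+C\sqrt\eps .
\]
If $\log M=O(d)$, this tends to zero whenever
$\eps=o\big(d^{-1/4}(\log d)^{-1/2}\big)$.
\end{corollary}

\begin{proof}
Let $z=\eps^2\sqrt H\log(2+H/\eps)$; we may assume $z\le1$. Take a set with
$\nu_t^b(\AH)=e^{-X_*^2}>\nu_t(\AH)=e^{-\ell}$. Then $N\le2H(1+X_*)^2$, and
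so
\[
\omega\le Cz(1+X_*),\qquad \omega\sqrt N\le Cz(1+X_*)^2,\qquad
(c_+-1)X_*+c_-Y_*\le Cz(1+X_*).
\]
Theorem~\ref{thm:main} gives
$\sqrt\ell-X_*\le C(1+X_*)(z^{1/3}+\sqrt\eps)$. To conclude, note that
$v\mapsto e^{-v^2}$ has Lipschitz constant at most $C/(1+X_*)$ on
$[X_*,\infty)$.
\end{proof}

\section{Sharpness and worked example: Ornstein--Uhlenbeck with ripples}
\label{sec:sharp}

In this section $\sigma^2=2$. We use the following classical homogenization
limit \cite{LJ62,PS07}. Let $J$ be a strictly convex quadratic on $\R$, and
let $\beta$ be smooth and $1$-periodic. As $\delta\to0$, the Langevin
diffusion for $J(q)+\beta(q/\delta)$ converges in law to the diffusion for
$J$ run at speed $K_\beta^{-2}$, where
\[
K_\beta^2=\int_0^1e^{\beta}\cdot\int_0^1e^{-\beta}.
\]
We take $\beta$ with range $[-\eps/2,\eps/2]$, close to the square wave that
spends half a period at each extreme. Then $K_\beta$ is arbitrarily close
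to $K$.

\subsection{The leading term is exact}

\begin{proposition}[sharpness]\label{prop:sharp}
For all $\eps>0$ and $x,y\ge0$ with $x+y>0$, there is a sequence of
one-dimensional examples, indexed by $n$, with convex quadratic loss and
$t=1$, such that
\[
\frac{X_*}{\sqrt n}\to x,\qquad \frac{Y_*}{\sqrt n}\to y,\qquad
\frac1{\sqrt n}\sqrt{\log\frac1{\nu_1(\AH)}}\to c_+x+c_-y .
\]
\end{proposition}

\begin{proof}
Put $v=K(x+y)\sqrt n$ and $z=(y-x)\sqrt n/K$. Let $\nu_0$ be uniform on
$[0,1]$, and take
\[
J(q)=-vq+\tfrac m2q^2,\qquad b(q)=\beta(q/\delta),\qquad \AH=[z,z+1].
\]
For fixed $n$, let $\delta\to0$, then $K_\beta\to K$, then $m\to0$. In the
limit, the displacement at time one is $N(v,2)$ for the clean run and
$N(v/K^2,2/K^2)$ for the perturbed run. Moreover
$M\pi(\AH)=\max_{[0,1]}e^J\int_{\AH}e^{-J}$. So the parameters can be
chosen, depending on $n$, so that up to errors $O(\sqrt n)$,
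\begin{align*}
\log\frac1{\nu_1^b(\AH)}&=\tfrac14(v/K-Kz)^2=x^2n,\\
\log\big(M\pi(\AH)\big)&=vz=(y^2-x^2)\,n,\\
\log\frac1{\nu_1(\AH)}&=\tfrac14(v-z)^2=(c_+x+c_-y)^2\,n .\qedhere
\end{align*}
\end{proof}

\begin{remark}[curvature is needed]\label{rem:curvature}
Add $\lambda\beta(q/\delta)$, with $\lambda>0$, to the clean loss in this
example, and run until time $K_{\lambda\beta}^2$. The same computation
applies with $K$ replaced by
\[
\frac{\cosh((\lambda+1)\eps/2)}{\cosh(\lambda\eps/2)} .
\]
This exceeds $K$ and tends to $e^{\eps/2}$ as $\lambda\to\infty$. The
coefficient $c_-$ is then replaced by $\sinh(\eps/2)$, which is of first
order in $\eps$. Thus the dependence on $\Gamma$ cannot be dropped from
Theorem~\ref{thm:main}.
\end{remark}

\subsection{Swelling caused by the hidden objective alone}

In the preceding example the perturbed run only lags behind the clean one.
The next example sends it into a region that is rare for the clean run at
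every time.

\begin{proposition}[induced swelling]\label{prop:swell}
Let $d\ge2$, $J(Q)=\|Q\|^2/2$ and
$\nu_0=N\big(\sqrt d\,(e_1+e_2),\tfrac12I\big)$, so that $\log M\le3d$. For
$\eps>0$ put
\[
r=\tfrac16\sqrt d\,\tanh^2(\eps/2),\qquad \AH=\{Q_1-Q_2>r\}.
\]
There is a smooth $b$ of oscillation $\eps$ such that
\[
\sup_{t\ge0}\nu_t(\AH)\le e^{-r^2/4},\qquad
\pi^b(\AH)\le e^{\eps-r^2/4},\qquad \nu_1^b(\AH)\ge1-e^{-r^2/4}.
\]
In particular $\|\nu_1^b-\nu_1\|_{\rm TV}\to1$ if $d\to\infty$ and
$\eps d^{1/4}\to\infty$.
\end{proposition}

\begin{proof}
A direct computation gives $\log M=\frac d2\log2+2d$. Under $\pi$ and under
each $\nu_t$, the difference $Q_1-Q_2$ is a centered Gaussian with variance
at most $2$. It exceeds $r$ with probability at most $\frac12e^{-r^2/4}$.
This gives the first bound, and $\pi^b\le e^\eps\pi$ gives the second.

Take $b(Q)=\beta(Q_1/\delta)$. As $\delta\to0$ and then $K_\beta\to K$, the
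law of $Q_1-Q_2$ under $\nu_1^b$ tends to a Gaussian with variance at most
$2$ and mean
\[
\sqrt d\,\big(e^{-1/K^2}-e^{-1}\big)\ge
e^{-1}\sqrt d\,\tanh^2(\eps/2)>2r .
\]
The limit gives $\AH$ mass at least $1-\frac12e^{-r^2/4}$. The third bound
therefore holds for suitable $\beta$ and $\delta$.
\end{proof}

This example has condition number one, a Gaussian start, a linear alarm and
an energy gap, since $J\ge r^2/4$ on $\AH$. Its safety exponent is
$r^2/4\asymp\eps^4d$. So the fourth power in Corollary~\ref{cor:exponent}
and the exponent $1/4$ in Corollary~\ref{cor:tv} cannot be improved, even
for the quadratic prototype of \cite{Obe26}.

\section{Summary}\label{sec:summary}

A hidden objective of size $\eps$ changes equilibrium probabilities by a
bounded factor, yet can raise transient ones by a factor exponential in
$d$. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} give the exact
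worst-case exponent in terms of the clean probability and the
maximum-principle ceiling. The worst case is a slowing of the run by the
factor $\cosh^2(\eps/2)$.

For convex losses the comparison holds at all times, and for losses with
curvature bounded below it holds over long finite horizons. A bound
$e^{-Id}$ proved for the idealized loss thus carries over to every bounded
perturbation of it with $\eps^4$ below a constant multiple of $Id/\log M$,
however many local minima the perturbation creates.

\end{document}
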